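\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\T}{\intercal}
\newcommand{\ccirc}{\mathbin{\text{\textcircled{\scriptsize r}}}}
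\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\emph{Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The Exact Determinant of Sparse Positive Definite Matrices on Replacement Products\\ with Arbitrary Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Molkaraie found the determinant of the covariance matrix of a Gaussian graphical model on the replacement product of the complete graphs $\calK_n$ and $\calK_{n-1}$, assuming that the interaction inside each cloud is a multiple of the all-ones matrix. We let the clouds be generated by an arbitrary positive semidefinite matrix, of any rank and any sparsity pattern, and keep one free parameter per cloud. The determinant, of order $n(n-1)$, is expressed through an explicit product and a single determinant of order $n$. A companion formula covers a replacement product of $\calK_{n+1}$ with any graph on $n$ vertices, and hence models of bounded degree. We evaluate the remaining determinant in closed form for homogeneous models with circulant or distance-regular clouds, and for non-homogeneous models generated by any real equiangular tight frame. The earlier result is the case of a frame of rank one. We also prove that these frames give the only nontrivial models whose determinant is always symmetric in the cloud parameters.
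\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Let $\Sig$ be a symmetric positive definite matrix of order $N$. The centered Gaussian distribution with covariance matrix $\Sig$ has density
\begin{equation}
f(\x)=\det(2\pi\Sig)^{-1/2}\exp\big(-\tfrac12\x^\T\Sig^{-1}\x\big),\quad \x\in\R^N.
\end{equation}
Its covariance selection model is the graph that joins two variables when the corresponding entry of the information matrix $\Sig^{-1}$ is nonzero~\cite{lauritzen}. We describe factorizations of $f$ by normal factor graphs (NFGs), whose vertices carry the factors and whose edges carry the variables~\cite{forney}.

Likelihoods, entropies and divergences of Gaussian models all involve $\det(\Sig)$. Elimination takes $\mathcal{O}(N^3)$ operations, so for large sparse models one usually settles for an estimate~\cite{barry,han,boutsidis}. Exact formulas are available only for special families.

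Molkaraie~\cite{mol23} gave such a family on the replacement product $\calK_n\ccirc\calK_{n-1}$. Its $N=n(n-1)$ variables form $n$ clouds, and the $i$-th cloud contributes the all-ones matrix, divided by $\tilde s_i^2$, to $\Sig^{-1}$. Any two clouds are linked by a bivariate factor with variance $\sigma^2$ and correlation $\rho$. The result of~\cite{mol23} is
\begin{equation}
\label{eqn:old}
\det(\Sig)=\frac{\big(\sigma^4(1-\rho^2)\big)^{N/2}\prod_i\tilde s_i^2}{\big(1+\rho\sigma^2\sum_i 1/\tilde d_i\big)\prod_i\tilde d_i}
\end{equation}
with $\tilde d_i=\tilde s_i^2+(n-1-\rho)\sigma^2$. It is proved by passing to the dual NFG~\cite{albash}. Dualization has since been applied to complete bipartite graphs~\cite{mol25} and to Gibbs sampling~\cite{khod}.

The dual model is small because every cloud contributes a matrix of rank one. Low rank is also behind the weighted Ihara--Bass formulas, which hold on any base graph~\cite{watanabe}, and behind the spectrum of a regular graph whose vertices are replaced by cliques~\cite{zhang}. For a general cloud these reductions do not lower the order of magnitude of the dimension. Daneshgar and Taherkhani~\cite{daneshgar} do allow general clouds, provided that the base graph splits into commuting subgraphs. Their formula leaves one determinant of the size of a cloud for every vertex of the base graph.

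In this paper the clouds are generated by an \emph{arbitrary} positive semidefinite matrix $\bB$ of order $n$. We prove the following.
\begin{enumerate}
\item For every $\bB$ and all cloud parameters, $\det(\Sig^{-1})$ is an explicit product times one determinant of order $n$ (Proposition~\ref{prop:main}). The matrices of~\cite{mol23} arise when $\bB$ is a multiple of the all-ones matrix.
\item A formula of the same kind holds on $\calK_{n+1}\ccirc\calH$, with the wiring of Section~\ref{sec:CovSel}, for every weighted graph $\calH$ on $n$ vertices (Proposition~\ref{prop:H}). This includes cubic graphs and bounded-degree expanders, whereas the degree in~\cite{mol23} grows like $\sqrt N$.
\item A closed form of the shape of (\ref{eqn:old}), with arbitrary cloud parameters, holds for every real equiangular tight frame. These frames account for all non-diagonal $\bB$ that preserve the symmetry of (\ref{eqn:old}) in the cloud parameters (Propositions~\ref{prop:etf} and~\ref{prop:converse}).
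\item Homogeneous models have a closed form whenever $\bB$ belongs to a commutative association scheme (Proposition~\ref{prop:scheme}). The limit of $\ln\det(\Sig)/N$ is found for general $\bB$ (Proposition~\ref{prop:limit}).
\end{enumerate}

In place of a transformation of the local factors, we use one global change of basis. Two known ideas enter. The first is the block reduction of the operator $\bX\mapsto\bX\Lam+c\bX^\T$, familiar from the $\T$-Sylvester equation~\cite{byers,deteran}. The second is to embed a problem in a solvable one and to correct it with a small matrix, as in the capacitance matrix method~\cite{buzbee}. Here the correction is a combination of Hadamard products of spectral projections. Combinations of this type also occur in the study of quantum walks~\cite{godsil}.

Section~\ref{sec:notations} fixes the notation. Sections~\ref{sec:NFG}--\ref{sec:InfMatrix} present the models, their graphs and their information matrices. The general formulas are proved in Section~\ref{sec:main} and the closed forms in Section~\ref{sec:closed}. Section~\ref{sec:examples} works out three examples.

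\section{Notation and preliminaries}
\label{sec:notations}

Throughout, $n\ge2$, $[n]=\{1,\ldots,n\}$ and $N=n(n-1)$. We write $\bI$ and $\bJ$ for the identity and all-ones matrices of order $n$, and $\mathbf 1$ for the all-ones vector. Entries are written as $\bB[i,j]$ and $\bu[i]$. The symbol $\circ$ denotes the Hadamard (entrywise) product, and $\preceq$ the positive semidefinite order. The cycle on $n$ vertices is $\calC_n$.

We use Schur complements, Weyl's inequalities, and the Matrix Determinant Lemma~\cite{horn} in the form
\begin{equation}
\label{eqn:MDL}
\det(\bM+\bR^\T\bF\bR)=\det(\bM)\det(\bI+\bF\bR\bM^{-1}\bR^\T),
\end{equation}
where $\bM$ is invertible.

A real orthogonal projection $\bP$ of order $n$ and rank $r$, with $0<r<n$, is \emph{equiangular} if its diagonal entries are equal and its off-diagonal entries have equal modulus. From $\tr(\bP)=r$ and $\bP^2=\bP$ we get, for $i\ne j$,
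\begin{equation}
\label{eqn:equi}
\bP[i,i]=\frac rn,\qquad \bP[i,j]^2=\frac{r(n-r)}{n^2(n-1)}.
\end{equation}
Up to scale, these are the Gram matrices of real equiangular tight frames, and they correspond to regular two-graphs~\cite{seidel,strohmer}. One example is $\bJ/n$. Another, of rank $n/2$, is $(\bI+\mathbf C/\sqrt{n-1})/2$, where $\mathbf C$ is a symmetric conference matrix. This means that $\mathbf C$ has zero diagonal, entries $\pm1$ elsewhere, and $\mathbf C^2=(n-1)\bI$. Paley's construction gives such a matrix whenever $n-1$ is a prime power congruent to $1$ modulo~$4$.

A commutative association scheme on $[n]$ provides mutually orthogonal Hermitian projections $\bP_0,\ldots,\bP_d$, with constant diagonals and sum $\bI$, such that
\begin{equation}
\label{eqn:krein}
\bP_\ell\circ\bP_m=\frac1n\sum_{k}q_{\ell m}^k\bP_k.
\end{equation}
The numbers $q^k_{\ell m}$ are its Krein parameters~\cite{bannai}. We say that a matrix \emph{belongs to the scheme} if it is a linear combination of the $\bP_k$. The adjacency matrices of distance-regular graphs and of weighted Cayley graphs of abelian groups belong to such schemes. For circulant matrices, $\bP_k[i,j]=e^{2\pi\mathrm{i}k(i-j)/n}/n$ and $\bP_\ell\circ\bP_m=\bP_{\ell+m}/n$, with indices modulo $n$.

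\section{The models and their NFGs}
\label{sec:NFG}

We start from $\calK_n$. The edge between $i$ and $j$ carries two variables $x_{ij}$ and $x_{ji}$, and vertex $i$ has one further variable $y_i$. Setting $x_{ii}=y_i$, we collect the variables at vertex $i$ in
\begin{equation}
\z_i=(x_{i1},x_{i2},\ldots,x_{in})^\T.
\end{equation}
Let $\x=(x_{ij})_{i\ne j}\in\R^N$ and $\y=(y_1,\ldots,y_n)^\T$.

The pairwise factors are those of~\cite{mol23}. For $\sigma>0$ and $|\rho|<1$, put
\begin{equation}
a=\frac1{(1-\rho^2)\sigma^2},\qquad c=-\rho a,
\end{equation}
so that $(a,c)$ ranges over all pairs with $a>|c|$, and let
\begin{equation}
h(x,x')=\exp\big(-\tfrac12(ax^2+2cxx'+ax'^2)\big).
\end{equation}

At each vertex, where~\cite{mol23} has a zero-sum constraint, we place the factor
\begin{equation}
\psi(\z_i)=\exp\big(-\tfrac12\z_i^\T\bB\z_i\big).
\end{equation}
Here $\bB$ is any real symmetric positive semidefinite matrix of order $n$. The NFG built so far represents
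\begin{equation}
\label{eqn:f0}
f_0(\x,\y)=\prod_{i\in[n]}\psi(\z_i)\prod_{i<j}h(x_{ij},x_{ji})
\end{equation}
and has $n$ dangling edges $y_1,\ldots,y_n$. We terminate them in two ways.

\emph{Model I} attaches a unary factor with variance $s_i^2$ to $y_i$. The density of $\x$ is
\begin{equation}
\label{eqn:modelI}
f(\x)\propto\int_{\R^n}f_0(\x,\y)\prod_{i\in[n]}\exp\Big(-\frac{y_i^2}{2s_i^2}\Big)\,d\y.
\end{equation}
We allow $s_i=0$, which means that $y_i$ is set to zero. The covariance matrix of $\x$ is denoted by $\Sig_\x$, and the model is \emph{homogeneous} if all $s_i$ are equal.

\emph{Model II} attaches the dangling edges to one more vertex, with variables $\z_0=(x_{01},\ldots,x_{0n})^\T$:
\begin{equation}
\label{eqn:modelII}
f(\x,\y,\z_0)\propto f_0(\x,\y)\,\psi(\z_0)\prod_{i\in[n]}h(y_i,x_{0i}).
\end{equation}
This is an NFG on $\calK_{n+1}$ with $\psi$ at every vertex and $h$ on every edge. Its covariance matrix, of order $n(n+1)$, is denoted by $\Sig_\calH$.

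\section{The covariance selection models as\\ replacement products}
\label{sec:CovSel}

Let $\mathcal G$ be a regular graph whose degree is the number of vertices of $\calH$. A replacement product $\mathcal G\ccirc\calH$ has one copy of $\calH$, called a cloud, for each vertex of $\mathcal G$. Every edge of $\mathcal G$ becomes an edge between the two corresponding clouds, in such a way that these edges form a perfect matching~\cite{rvw}. Unless $\calH$ is complete, the product may depend on the matching, which we call the wiring.

In Model I, integrating out $y_i$ leaves a factor that involves only the variables $x_{ij}$ with $j\ne i$. The covariance selection model is therefore a spanning subgraph of $\calK_n\ccirc\calK_{n-1}$, and it is the whole graph for generic parameters.

In Model II, let $\calH$ be the graph on $[n]$ given by the nonzero off-diagonal entries of $\bB$. Every graph with every choice of edge weights occurs, since the diagonal of $\bB$ can be taken large. For $\rho\ne0$ the covariance selection model is $\calK_{n+1}\ccirc\calH$, wired as follows.
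\begin{enumerate}
\item For distinct $i,j\in[n]$, vertex $j$ of cloud $i$ is joined to vertex $i$ of cloud $j$.
\item Vertex $i$ of cloud $i$ is joined to vertex $i$ of cloud $0$.
\end{enumerate}
Without cloud $0$, this graph is known as the swapped network of $\calH$~\cite{parhami}. The product is cubic when $\calH=\calC_n$. It is a bounded-degree expander when $\calH$ is one~\cite{rvw}.

\section{The information matrices}
\label{sec:InfMatrix}

Carrying out the integrals in (\ref{eqn:modelI}) gives
\begin{equation}
\label{eqn:info}
\Sig_\x^{-1}=a\bI_N+c\,\mathbf E+\diag(\bS_1,\ldots,\bS_n).
\end{equation}
Here $\bI_N$ is the identity of order $N$, the permutation matrix $\mathbf E$ exchanges $x_{ij}$ and $x_{ji}$, and for $j,k\in[n]\setminus\{i\}$
\begin{equation}
\label{eqn:S}
\bS_i[j,k]=\bB[j,k]-\frac{s_i^2\,\bB[j,i]\,\bB[i,k]}{1+s_i^2\,\bB[i,i]}.
\end{equation}
Each $\bS_i$ is a Schur complement or a principal submatrix of a positive semidefinite matrix. Hence $\Sig_\x^{-1}\succeq(a-|c|)\bI_N$.

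If $\bB=\tau\bJ$ with $\tau>0$, every entry of $\bS_i$ equals $1/\tilde s_i^2$, where
\begin{equation}
\label{eqn:recover}
\tilde s_i^2=s_i^2+1/\tau.
\end{equation}
Any positive $\tilde s_1,\ldots,\tilde s_n$ are obtained by taking $\tau$ large enough. Thus (\ref{eqn:info}) includes every information matrix of~\cite{mol23}.

In Model II, the matrix $\Sig_\calH^{-1}$ has $n+1$ diagonal blocks equal to
\begin{equation}
\Lam=a\bI+\bB.
\end{equation}
Outside these blocks, it has the entry $c$ on each edge of the wiring and zeros elsewhere.

\subsection{Example}
\label{sec:Example}

Let $n=6$, $\rho=1/2$ and $\sigma^2=2/3$, so that $a=2$ and $c=-1$. Take $\bB=3\bI+\mathbf C$ with the conference matrix
\begin{equation*}
\mathbf C=\left[\begin{array}{rrrrrr}
0&1&1&1&1&1\\
1&0&1&-1&-1&1\\
1&1&0&1&-1&-1\\
1&-1&1&0&1&-1\\
1&-1&-1&1&0&1\\
1&1&-1&-1&1&0
\end{array}\right].
\end{equation*}
Then $\Sig_\x^{-1}$ has order $30$ and its graph is $\calK_6\ccirc\calK_5$. The eigenvalues $3\pm\sqrt5$ of $\bB$ are positive, so all six blocks $\bS_i$ have full rank.

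\section{A global change of basis and\\ the determinant}
\label{sec:main}

Let $\bu_1,\ldots,\bu_n$ be a real orthonormal eigenbasis of $\Lam$, with eigenvalues $\lambda_1,\ldots,\lambda_n\ge a$. Define
\begin{align}
\Pi&=\prod_{p}(\lambda_p+c)\prod_{p<q}(\lambda_p\lambda_q-c^2),\label{eqn:Pi}\\
\varphi(\lambda,\mu)&=\frac{\lambda+\mu-2c}{2(\lambda\mu-c^2)},\label{eqn:phi}\\
\bG&=\sum_{p,q}\varphi(\lambda_p,\lambda_q)\,(\bu_p\circ\bu_q)(\bu_p\circ\bu_q)^\T.\label{eqn:G}
\end{align}
Note that $\varphi(\lambda,\lambda)=1/(\lambda+c)$.

We will need two other forms of (\ref{eqn:G}). For fixed $i$ and $j$, put $v_p=\bu_p[i]\,\bu_p[j]$. Then
\begin{equation}
\label{eqn:Gij}
\bG[i,j]=\sum_{p,q}\varphi(\lambda_p,\lambda_q)\,v_pv_q,
\end{equation}
and $\sum_pv_p=0$ when $i\ne j$. Next, let $\Lam=\sum_k\mu_k\bP_k$, where the $\bP_k$ are mutually orthogonal Hermitian projections with sum $\bI$. Then
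\begin{equation}
\label{eqn:Gproj}
\bG=\sum_{k,\ell}\varphi(\mu_k,\mu_\ell)\,\bP_k\circ\bP_\ell,
\end{equation}
as one sees by grouping equal eigenvalues on both sides.

Now arrange the variables in the square matrix $\bX=(x_{ij})_{i,j\in[n]}$, whose diagonal is $\y$, and consider the quadratic form
\begin{equation}
\label{eqn:Q}
Q(\bX)=\tr(\bX\Lam\bX^\T)+c\tr(\bX^2).
\end{equation}
The first trace equals $\sum_i\z_i^\T\bB\z_i+a\sum_{i,j}x_{ij}^2$, and the second equals $2\sum_{i<j}x_{ij}x_{ji}+\y^\T\y$. Therefore
\begin{equation}
\label{eqn:f0Q}
-2\ln f_0(\x,\y)=Q(\bX)-(a+c)\,\y^\T\y.
\end{equation}
Let $\bM$ be the symmetric matrix of $Q$, of order $n^2$. Let $\bR$ be the $n\times n^2$ matrix that extracts $\y$ from $\bX$.

\begin{lemma}
\label{lem:core}
The matrix $\bM$ is positive definite, and for every $n\times n$ matrix $\bF$
\begin{equation}
\label{eqn:core}
\det(\bM+\bR^\T\bF\bR)=\Pi\,\det(\bI+\bF\bG).
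\end{equation}
Moreover, $0\prec\bG\preceq(a+c)^{-1}\bI$.
\end{lemma}

\begin{pf}
Let $\bU$ have columns $\bu_1,\ldots,\bu_n$, and let $\xi_{pq}$ be the entries of $\bU^\T\bX\bU$. This change of variables is an orthogonal map of $\R^{n^2}$, and it turns (\ref{eqn:Q}) into
\begin{equation*}
\sum_p(\lambda_p+c)\xi_{pp}^2+\sum_{p<q}
\begin{bmatrix}\xi_{pq}&\xi_{qp}\end{bmatrix}
\begin{bmatrix}\lambda_q&c\\c&\lambda_p\end{bmatrix}
\begin{bmatrix}\xi_{pq}\\ \xi_{qp}\end{bmatrix}.
\end{equation*}
Every block is positive definite because $\lambda_p>|c|$. Multiplying their determinants gives $\det(\bM)=\Pi$.

Let $\bX$ be Gaussian with information matrix $\bM$. Distinct blocks are then independent. Inverting the blocks shows that $\xi_{pp}$ has variance $\varphi(\lambda_p,\lambda_p)$ and that, for $p<q$, the sum $\xi_{pq}+\xi_{qp}$ has variance
\begin{equation*}
\frac{\lambda_p+\lambda_q-2c}{\lambda_p\lambda_q-c^2}=2\varphi(\lambda_p,\lambda_q).
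\end{equation*}
The diagonal of $\bX=\sum_{p,q}\xi_{pq}\bu_p\bu_q^\T$ is
\begin{equation*}
\y=\sum_p\xi_{pp}\,\bu_p\circ\bu_p+\sum_{p<q}(\xi_{pq}+\xi_{qp})\,\bu_p\circ\bu_q.
\end{equation*}
Its covariance matrix $\bR\bM^{-1}\bR^\T$ is thus equal to $\bG$. This proves $\bG\succ0$, and (\ref{eqn:core}) follows from (\ref{eqn:MDL}).

Finally, replacing $\bB$ by zero can only decrease $\bM$, and so can only increase $\bR\bM^{-1}\bR^\T$. For $\bB=0$, equation (\ref{eqn:Gproj}) gives $\bG=(a+c)^{-1}\bI$.
\end{pf}

To state the main result, put $w_i=1-(a+c)s_i^2$ and
\begin{equation}
\bV=\diag(s_1^2,\ldots,s_n^2),\quad \bW=\diag(w_1,\ldots,w_n).
\end{equation}

\begin{proposition}
\label{prop:main}
For every positive semidefinite $\bB$ and all $s_1,\ldots,s_n\ge0$,
\begin{equation}
\label{eqn:main}
\det(\Sig_\x)=\frac{\prod_{i\in[n]}\big(1+s_i^2\,\bB[i,i]\big)}{\Pi\,\det(\bV+\bW\bG)}.
\end{equation}
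\end{proposition}

\begin{pf}
Suppose first that all $s_i>0$. By (\ref{eqn:modelI}) and (\ref{eqn:f0Q}), the joint information matrix of $(\x,\y)$ is $\bM+\bR^\T\bF\bR$ with $\bF=\bV^{-1}-(a+c)\bI$. No factor involves two of the $y_i$, so the block indexed by $\y$ is diagonal, with entries $s_i^{-2}+\bB[i,i]$. The Schur complement of this block is $\Sig_\x^{-1}$. Lemma~\ref{lem:core} gives
\begin{multline}
\label{eqn:mainraw}
\det(\Sig_\x^{-1})\prod_i\big(s_i^{-2}+\bB[i,i]\big)\\
=\Pi\,\det\big(\bI+(\bV^{-1}-(a+c)\bI)\bG\big).
\end{multline}
After multiplication by $\det(\bV)$, the product on the left becomes $\prod_i(1+s_i^2\bB[i,i])$ and the right side becomes $\Pi\det(\bV+\bW\bG)$. By (\ref{eqn:S}), both sides are now continuous at $s_i=0$. The identity therefore holds for all $s_i\ge0$.
\end{pf}

\begin{proposition}
\label{prop:H}
For every positive semidefinite $\bB$,
\begin{equation}
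\label{eqn:H}
\det(\Sig_\calH^{-1})=\Pi\,\det\big(\Lam-c(\Lam+c\bI)\bG\big).
\end{equation}
\end{proposition}

\begin{pf}
By (\ref{eqn:modelII}) and (\ref{eqn:f0Q}), the quadratic form of $\Sig_\calH^{-1}$ is
\begin{equation*}
Q(\bX)-c\,\y^\T\y+2c\,\y^\T\z_0+\z_0^\T\Lam\z_0.
\end{equation*}
The block indexed by $\z_0$ is $\Lam$. Its Schur complement is $\bM+\bR^\T\bF\bR$ with $\bF=-c\bI-c^2\Lam^{-1}$. By Lemma~\ref{lem:core}, the determinant is $\Pi\det(\Lam)\det(\bI+\bF\bG)$, which is (\ref{eqn:H}).
\end{pf}

Only $\Lam$ and $c$ enter (\ref{eqn:H}), so it holds for every symmetric $\Lam\succ|c|\bI$. Let $\mathbf A$ be the adjacency matrix of $\calH$, and take $c=-1$ and $\Lam=t\bI-\mathbf A$ with $t$ large. Then (\ref{eqn:H}) gives the characteristic polynomial of $\calK_{n+1}\ccirc\calH$ in terms of the spectral decomposition of $\calH$.

For general $\bB$, any formula must be at least as involved as a determinant of order $n$. Indeed, at $\rho=0$ the left side of (\ref{eqn:H}) is $\det(\Lam)^{n+1}$, and $\Lam$ can be any positive definite matrix.

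Both formulas are cheap to evaluate once $\bB$ is diagonalized. By the symmetry in $p$ and $q$, we can write (\ref{eqn:Gij}) as
\begin{equation*}
\bG[i,j]=\sum_p\Big(1-\frac c{\lambda_p}\Big)v_p\sum_q\frac{v_q}{\lambda_q-c^2/\lambda_p}.
\end{equation*}
The inner sums are the values of one rational function of degree at most $n$ at $n$ points, and together they take $\mathcal O(n\log^2n)$ operations in exact arithmetic~\cite{gerasoulis}. Hence (\ref{eqn:main}) and (\ref{eqn:H}) take $\mathcal O(N^{3/2}\log^2N)$ operations. For generic $\bB$, this is within a factor $\mathcal O(\log^2N)$ of the number of nonzero entries of the information matrix.

\section{Closed-form solutions}
\label{sec:closed}

\subsection{Non-homogeneous models}

Suppose that $\lambda_p=\mu$ for all $p>r$, and put
\begin{equation*}
\kappa_{pq}=\varphi(\lambda_p,\lambda_q)-\varphi(\lambda_p,\mu)-\varphi(\mu,\lambda_q)+\varphi(\mu,\mu).
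\end{equation*}
For $i\ne j$ we have $\sum_pv_p=0$, so $\varphi(\lambda_p,\lambda_q)$ may be replaced by $\kappa_{pq}$ in (\ref{eqn:Gij}). Since $\kappa_{pq}=0$ when $p>r$ or $q>r$,
\begin{equation}
\label{eqn:lowrank}
\bG[i,j]=\sum_{p,q\le r}\kappa_{pq}v_pv_q,\qquad i\ne j.
\end{equation}
Thus $\bG$ is a diagonal matrix plus a matrix of rank at most $r(r+1)/2$. For equiangular projections this rank drops to at most one, however large $r$ is.

Let $\bB=\beta_1\bP+\beta_0(\bI-\bP)$, where $\bP$ is an equiangular projection of rank $r$ and $\beta_0,\beta_1\ge0$. With $\lambda=a+\beta_1$ and $\mu=a+\beta_0$, the product (\ref{eqn:Pi}) becomes
\begin{multline}
\label{eqn:PiETF}
\Pi=(\lambda+c)^r(\mu+c)^{n-r}(\lambda\mu-c^2)^{r(n-r)}\\
\times(\lambda^2-c^2)^{\binom r2}(\mu^2-c^2)^{\binom{n-r}2}.
\end{multline}
Define
\begin{align}
\eta&=\frac{r(n-r)}{n^2(n-1)}\cdot\frac{-c\,(\lambda-\mu)^2}{(\lambda+c)(\mu+c)(\lambda\mu-c^2)},\\
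\gamma&=\frac{r}{n(\lambda+c)}+\frac{n-r}{n(\mu+c)}-n\eta,
\end{align}
and let $d_i=s_i^2+\gamma w_i$ and $b=\tr(\bB)/n$.

\begin{proposition}
\label{prop:etf}
For this $\bB$ and all $s_1,\ldots,s_n\ge0$, the numbers $d_i$ are positive and
\begin{equation}
\label{eqn:etf}
\det(\Sig_\x)=\frac{\prod_i(1+bs_i^2)}{\Pi\,\big(1+\eta\sum_iw_i/d_i\big)\prod_id_i}.
\end{equation}
\end{proposition}

\begin{pf}
Choose the eigenbasis so that $\bP=\sum_{p\le r}\bu_p\bu_p^\T$. For $p,q\le r$, the coefficient $\kappa_{pq}$ equals
\begin{align*}
\kappa&=\frac1{\lambda+c}+\frac1{\mu+c}-\frac{\lambda+\mu-2c}{\lambda\mu-c^2}\\
&=\frac{-c\,(\lambda-\mu)^2}{(\lambda+c)(\mu+c)(\lambda\mu-c^2)}.
\end{align*}
By (\ref{eqn:lowrank}) and (\ref{eqn:equi}), we get $\bG[i,j]=\kappa\,\bP[i,j]^2=\eta$ for $i\ne j$. Since $(\bu_p\circ\bu_q)^\T\mathbf 1=\bu_p^\T\bu_q$, equations (\ref{eqn:G}) and (\ref{eqn:equi}) also give
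\begin{equation*}
\bG\mathbf 1=\sum_p\frac{\bu_p\circ\bu_p}{\lambda_p+c}=(\gamma+n\eta)\mathbf 1.
\end{equation*}
Hence $\bG=\gamma\bI+\eta\bJ$.

In particular $\gamma$ is an eigenvalue of $\bG$, so $0<\gamma\le1/(a+c)$ by Lemma~\ref{lem:core}. It follows that
\begin{equation*}
d_i=\gamma+s_i^2\big(1-(a+c)\gamma\big)>0.
\end{equation*}
Now $\bV+\bW\bG=\diag(d_1,\ldots,d_n)+\eta(\bW\mathbf 1)\mathbf 1^\T$ is a rank-one update of an invertible diagonal matrix. Its determinant is $(1+\eta\sum_iw_i/d_i)\prod_id_i$. Since $\bB[i,i]=b$, substitution in (\ref{eqn:main}) proves (\ref{eqn:etf}).
\end{pf}

For $\bP=\bJ/n$, $\beta_0=0$ and $\beta_1=n\tau$, we have $\bB=\tau\bJ$. By (\ref{eqn:recover}), the case $r=1$ of (\ref{eqn:etf}) therefore evaluates the determinant in (\ref{eqn:old}).

Both (\ref{eqn:old}) and (\ref{eqn:etf}) are unchanged when the cloud parameters are permuted. In (\ref{eqn:old}) this is explained by relabelling the clouds, but a general equiangular projection has no such invariance. We now determine all $\bB$ for which the determinant is symmetric. Diagonal $\bB$ is excluded, because $\Sig_\x$ is then independent of the~$s_i$.

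\begin{proposition}
\label{prop:converse}
Let $\bB$ be positive semidefinite and not diagonal. Then $\det(\Sig_\x)$ is a symmetric function of $s_1,\ldots,s_n$ for every $(\sigma,\rho)$ if and only if $\bB=\beta_1\bP+\beta_0(\bI-\bP)$ for an equiangular projection $\bP$ and some $\beta_0,\beta_1\ge0$.
\end{proposition}

\begin{pf}
Sufficiency follows from (\ref{eqn:etf}). For necessity, assume the symmetry and write $t_i=s_i^{-2}$.

\emph{Step 1: $\bB$ has constant diagonal.} Set $t_i=t$ and $t_j=1$ for $j\ne i$. By (\ref{eqn:S}) and the Matrix Determinant Lemma,
\begin{equation*}
\det(\Sig_\x^{-1})=\alpha_i-\frac{\alpha_i'}{t+\bB[i,i]},
\end{equation*}
with $\alpha_i$ and $\alpha_i'$ independent of $t$. The information matrix at $s_i=0$ is positive definite, so $\alpha_i'>0$ whenever row $i$ of $\bB$ has a nonzero off-diagonal entry. At least one of these $n$ rational functions thus has a pole. By symmetry they coincide, and so all $\bB[i,i]$ are equal.

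\emph{Step 2: $\bG$ lies in the span of $\bI$ and $\bJ$ when $c\ne0$.} By Step~1 and (\ref{eqn:mainraw}), the polynomial $\det(\bI+\diag(t_i-a-c)\bG)$ is symmetric in the variables $t_i-a-c$. Its coefficients are the principal minors of $\bG$. The minors of orders one and two show that $\bG$ has constant diagonal and that $\bG[i,j]^2$ is the same for all $i\ne j$.

It remains to compare signs. With $\theta_p=(\lambda_p+c)/(\lambda_p-c)>0$, a direct calculation gives
\begin{equation*}
\varphi(\lambda_p,\lambda_q)=\frac1{2c}-\frac1{c\,(\theta_p+\theta_q)}.
\end{equation*}
For $i\ne j$, we insert this in (\ref{eqn:Gij}) and use $\sum_pv_p=0$ to obtain
\begin{equation*}
-c\,\bG[i,j]=\int_0^\infty\Big(\sum_pv_pe^{-t\theta_p}\Big)^2dt\ge0.
\end{equation*}
The off-diagonal entries of $\bG$ are therefore equal.

\emph{Step 3: separating the eigenvalues.} Let $b_1,\ldots,b_m$ be the distinct eigenvalues of $\bB$, with spectral projections $\bP_1,\ldots,\bP_m$. By (\ref{eqn:Gproj}),
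\begin{equation*}
\bG=\sum_k\frac{\bP_k\circ\bP_k}{a+b_k+c}
+\sum_{k<\ell}\frac{(2a+b_k+b_\ell-2c)\,\bP_k\circ\bP_\ell}{(a+b_k)(a+b_\ell)-c^2}.
\end{equation*}
Regard the denominators as elements of $\R[a,c]$. No two are proportional. All are irreducible, the quadratic ones because $(a+b_k)(a+b_\ell)$ is not a square in $\R[a]$. Each scalar numerator is nonzero and has lower degree than its denominator.

These scalar rational functions are therefore linearly independent over $\R$. Indeed, if we clear denominators in a linear relation and reduce modulo one of them, the corresponding coefficient must vanish. Now apply to $\bG$ any linear functional that vanishes on $\bI$ and $\bJ$. By Step~2 the result is zero on the open set $0<|c|<a$, so the functional vanishes on every $\bP_k\circ\bP_\ell$. Hence all these products lie in the span of $\bI$ and $\bJ$.

\emph{Step 4: there are two eigenvalues.} The diagonal entries of $\bP_k$ are nonnegative and have equal squares, so they are equal. As $\bB$ is not diagonal, $m\ge2$ and we may assume that $\bP_1$ is not diagonal. Its off-diagonal entries then have a common square $e_1>0$, so $\bP_1$ is equiangular.

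For each $k$ there is a constant $e_k$ with $\bP_1[i,j]\,\bP_k[i,j]=e_k$ for all $i\ne j$. This says that $\bP_k[i,j]=(e_k/e_1)\bP_1[i,j]$. Since the diagonals are constant, every $\bP_k$ lies in the span of $\bI$ and $\bP_1$. The $\bP_k$ are linearly independent, so $m=2$ and $\bB=b_1\bP_1+b_2(\bI-\bP_1)$.
\end{pf}

\subsection{Homogeneous models}

With equal cloud parameters, $\bB$ may have any number of distinct eigenvalues. Suppose that $\bB$ belongs to a commutative association scheme. Write $\Lam=\sum_k\mu_k\bP_k$, let $r_k$ be the rank of $\bP_k$, and put
\begin{equation}
\label{eqn:gammak}
\gamma_k=\frac1n\sum_{\ell,m}q^k_{\ell m}\,\varphi(\mu_\ell,\mu_m).
\end{equation}
For circulant $\bB$, the $\mu_k$ are the discrete Fourier coefficients of the first row of $\Lam$. In that case $r_k=1$ and
\begin{equation}
\label{eqn:gammacirc}
\gamma_k=\frac1n\sum_{\ell=0}^{n-1}\varphi(\mu_\ell,\mu_{k-\ell}).
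\end{equation}

\begin{proposition}
\label{prop:scheme}
Let $\bB$ belong to a commutative association scheme, and let $b=\tr(\bB)/n$. Then
\begin{equation}
\label{eqn:schemeH}
\det(\Sig_\calH^{-1})=\Pi\,\prod_k\big(\mu_k-c(\mu_k+c)\gamma_k\big)^{r_k}.
\end{equation}
If $s_i=s$ for all $i$ and $w=1-(a+c)s^2$, then also
\begin{equation}
\label{eqn:schemeX}
\det(\Sig_\x)=\frac{(1+bs^2)^n}{\Pi\,\prod_k(s^2+w\gamma_k)^{r_k}}.
\end{equation}
\end{proposition}

\begin{pf}
Equations (\ref{eqn:Gproj}) and (\ref{eqn:krein}) give $\bG=\sum_k\gamma_k\bP_k$. On the range of $\bP_k$, the matrices $\Lam-c(\Lam+c\bI)\bG$ and $s^2\bI+w\bG$ therefore act as the scalars $\mu_k-c(\mu_k+c)\gamma_k$ and $s^2+w\gamma_k$. The diagonal entries of $\bB$ all equal $b$, and the two formulas follow from (\ref{eqn:H}) and (\ref{eqn:main}).
\end{pf}

\subsection{The limit of large models}

To leading order, only the eigenvalues of $\bB$ matter.

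\begin{proposition}
\label{prop:limit}
Fix $\sigma$ and $\rho$, and let $n\to\infty$. Suppose that $\tr(\bB)=\mathcal O(n)$ and that the empirical distribution of the eigenvalues of $\bB$ converges weakly to $\nu$. Then, for any choice of the $s_i$, both $\ln\det(\Sig_\x)/N$ and $\ln\det(\Sig_\calH)/N$ converge to
\begin{equation}
\label{eqn:limit}
-\frac12\iint\ln\big((a+t)(a+t')-c^2\big)\,d\nu(t)\,d\nu(t').
\end{equation}
\end{proposition}

\begin{pf}
The eigenvalues of $\bM$, $\Lam$, $\Sig_\x^{-1}$ and $\Sig_\calH^{-1}$ lie between $L_0=a-|c|$ and $L_1=a+|c|+\tr(\bB)$. If two symmetric matrices with eigenvalues in this interval differ by a matrix of rank at most $k$, then by Weyl's inequalities their log determinants differ by at most $k\ln(L_1/L_0)$.

The matrix $\diag(\Sig_\x^{-1},a\bI)$ differs from $\bM$ only in the rows and columns of $\y$ and by the $n$ rank-one terms in (\ref{eqn:S}). The difference thus has rank at most $3n$. Similarly, $\Sig_\calH^{-1}-\diag(\bM,\Lam)$ involves only $\y$ and $\z_0$, and has rank at most $2n$. Both information matrices therefore have log determinant $\ln\Pi+\mathcal O(n\ln n)$. Moreover,
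\begin{equation*}
\ln\Pi=\frac12\sum_{p,q}\ln(\lambda_p\lambda_q-c^2)+\frac12\sum_p\ln\frac{\lambda_p+c}{\lambda_p-c},
\end{equation*}
where the last sum is $\mathcal O(n)$.

The integrand in (\ref{eqn:limit}) is continuous and bounded below on $[0,\infty)^2$, and it grows logarithmically. The empirical distributions have bounded first moments, so the integrand is uniformly integrable. Dividing by $N\sim n^2$ and passing to the limit completes the proof.
\end{pf}

For $\bB=\tau\bJ$, the measure $\nu$ is the point mass at zero. Then (\ref{eqn:limit}) equals $2\ln\sigma+\frac12\ln(1-\rho^2)$, the limit obtained in~\cite{mol23}.

\section{Numerical examples}
\label{sec:examples}

We begin with a model from~\cite{mol23}. Let $n=3$, $\rho=-4/5$, $\sigma^2=1$, $\bB=\bJ$ and $s_i=0$, so that $\tilde s_i=1$. Then $\lambda=52/9$, $\mu=25/9$ and $c=20/9$, which give $\eta=-1/200$, $\gamma=19/100$ and $\Pi=5\cdot10^7/3^6$. Formula (\ref{eqn:etf}) yields
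\begin{equation}
\det(\Sig_\x)=\frac{3^6}{5^3\cdot7\cdot19^2},
\end{equation}
in agreement with (\ref{eqn:old}).

Next we return to the full-rank model of Section~\ref{sec:Example}. Here $r=3$, $\lambda=5+\sqrt5$ and $\mu=5-\sqrt5$. We find $\eta=1/209$, $\gamma=70/209$ and $\Pi=11^6\cdot19^9\cdot31^3$. For all $s_1,\ldots,s_6$,
\begin{multline}
\det(\Sig_\x^{-1})=589^3\Big(1+\sum_{i=1}^6\frac{1-s_i^2}{70+139s_i^2}\Big)\\
\times\prod_{i=1}^6\frac{70+139s_i^2}{1+3s_i^2}.
\end{multline}

For a model of bounded degree, keep $a=2$ and $c=-1$, and let $\bB$ be the Laplacian of $\calC_n$. Then $\Sig_\calH^{-1}$ is the identity plus the Laplacian of the cubic graph $\calK_{n+1}\ccirc\calC_n$. Formulas (\ref{eqn:gammacirc}) and (\ref{eqn:schemeH}) apply with $\mu_k=4-2\cos(2\pi k/n)$.

For $n=3$ the graph is the truncated tetrahedron, and we obtain
\begin{equation}
\det(\Sig_\calH^{-1})=31104\cdot\frac52\cdot\Big(\frac{20}3\Big)^2=3456000.
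\end{equation}
The same value follows from its adjacency eigenvalues $3,2,0,-1,-2$, which have multiplicities $1,3,2,3,3$. For $n=4$ we have $\gamma_0=7/15$, $\gamma_1=\gamma_3=67/161$ and $\gamma_2=13/33$, and the determinant of order $20$ is
\begin{equation}
\det(\Sig_\calH^{-1})=15\cdot37\cdot263\cdot845^2.
\end{equation}
In these two cases, $\ln\det(\Sig_\calH)$ per variable is about $-1.255$ and $-1.268$. The limit (\ref{eqn:limit}) is about $-1.273$.

\section{Conclusion}
\label{sec:Conclusion}

Exact determinants on replacement products of the complete graph do not require clouds of low rank. For clouds generated by any positive semidefinite matrix, one change of basis leaves an explicit product and a single determinant of order $n$. The latter has a closed form for equiangular projections with arbitrary cloud parameters, which includes the result of~\cite{mol23}, and for homogeneous models in commutative association schemes, which include families of cubic graphs. Our argument relies on the complete base graph, a common pairwise factor, and the wiring of Section~\ref{sec:CovSel}. It does not address other base graphs or wirings.

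\begin{thebibliography}{99}

\bibitem{lauritzen} S.~L. Lauritzen, \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{forney} G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, pp. 520--548, 2001.

\bibitem{barry} R.~P. Barry and R.~K. Pace, ``Monte Carlo estimates of the log determinant of large sparse matrices,'' \emph{Linear Algebra Appl.}, vol.~289, pp. 41--54, 1999.

\bibitem{han} I.~Han, D.~Malioutov, and J.~Shin, ``Large-scale log-determinant computation through stochastic Chebyshev expansions,'' in \emph{Proc. Int. Conf. Machine Learning}, 2015, pp. 908--917.

\bibitem{boutsidis} C.~Boutsidis, P.~Drineas, P.~Kambadur, E.-M. Kontopoulou, and A.~Zouzias, ``A randomized algorithm for approximating the log determinant of a symmetric positive definite matrix,'' \emph{Linear Algebra Appl.}, vol.~533, pp. 95--117, 2017.

\bibitem{mol23} M.~Molkaraie, ``The exact determinant of a specific class of sparse positive definite matrices,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, pp. 1038--1043; arXiv:2311.06632.

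\bibitem{albash} A.~Al-Bashabsheh and Y.~Mao, ``Normal factor graphs and holographic transformations,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp. 752--763, 2011.

\bibitem{mol25} M.~Molkaraie, ``On the equivalence of Gaussian graphical models defined on complete bipartite graphs,'' arXiv:2505.02384, 2025.

\bibitem{khod} B.~Khodabandeh and M.~Molkaraie, ``Accelerated random-sweep Gibbs sampling for Gaussian graphical models via dual normal factor graphs,'' arXiv:2607.28706, 2026.

\bibitem{watanabe} Y.~Watanabe and K.~Fukumizu, ``Loopy belief propagation, Bethe free energy and graph zeta function,'' arXiv:1103.0605, 2011.

\bibitem{zhang} F.~Zhang, Y.-C. Chen, and Z.~Chen, ``Clique-inserted-graphs and spectral dynamics of clique-inserting,'' \emph{J. Math. Anal. Appl.}, vol.~349, pp. 211--225, 2009.

\bibitem{daneshgar} A.~Daneshgar and A.~Taherkhani, ``On the spectra of symmetric cylindrical constructs,'' arXiv:1610.02957, 2016.

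\bibitem{byers} R.~Byers and D.~Kressner, ``Structured condition numbers for invariant subspaces,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, pp. 326--347, 2006.

\bibitem{deteran} F.~De Ter\'an and F.~M. Dopico, ``Consistency and efficient solution of the Sylvester equation for $\star$-congruence,'' \emph{Electron. J. Linear Algebra}, vol.~22, pp. 849--863, 2011.

\bibitem{buzbee} B.~L. Buzbee, F.~W. Dorr, J.~A. George, and G.~H. Golub, ``The direct solution of the discrete Poisson equation on irregular regions,'' \emph{SIAM J. Numer. Anal.}, vol.~8, pp. 722--736, 1971.

\bibitem{godsil} C.~Godsil, ``Average mixing of continuous quantum walks,'' \emph{J. Combin. Theory Ser. A}, vol.~120, pp. 1649--1662, 2013.

\bibitem{horn} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{seidel} J.~J. Seidel, ``A survey of two-graphs,'' in \emph{Colloquio Internazionale sulle Teorie Combinatorie}, vol.~I. Accademia Nazionale dei Lincei, 1976, pp. 481--511.

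\bibitem{strohmer} T.~Strohmer and R.~W. Heath, Jr., ``Grassmannian frames with applications to coding and communication,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~14, pp. 257--275, 2003.

\bibitem{bannai} E.~Bannai and T.~Ito, \emph{Algebraic Combinatorics I: Association Schemes}. Benjamin/Cummings, 1984.

\bibitem{rvw} O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Entropy waves, the zig-zag graph product, and new constant-degree expanders,'' \emph{Ann. of Math.}, vol.~155, pp. 157--187, 2002.

\bibitem{parhami} B.~Parhami, ``Swapped interconnection networks: Topological, performance, and robustness attributes,'' \emph{J. Parallel Distrib. Comput.}, vol.~65, pp. 1443--1452, 2005.

\bibitem{gerasoulis} A.~Gerasoulis, ``A fast algorithm for the multiplication of generalized Hilbert matrices with vectors,'' \emph{Math. Comp.}, vol.~50, pp. 179--188, 1988.

\end{thebibliography}

\end{document}
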